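\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Rew}{\mathsf{Rew}}
\newcommand{\Viol}{\mathsf{Viol}}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\Loss}{\mathsf{Loss}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bP}{\bm{P}}
\newcommand{\hP}{\hat{\bm{P}}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}

\title{Constrained Online Two-stage Stochastic Optimization:\\
Minimax Regret with Inaccurate Predictions}
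\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online two-stage stochastic optimization with $m$ long-term constraints over $T$ periods, where the unknown non-stationary distributions come with predictions of total Wasserstein error $W_T$. Hu, Jiang, Lyu and Su (2024) bound both the regret and the total constraint violation by $\tilde O(\sqrt{T\log m})+O(W_T)$, against a regret lower bound of $\Omega(W_T)$. With the same information and the same benchmark, we obtain regret $O(W_T)$ and violation $O(W_T+\sqrt T)$. More generally, regret $O(\lambda W_T)$ is compatible with violation $O(W_T)+\tilde O(\sqrt T/\lambda^{3/2})$, and the exponent $3/2$ is optimal. When a bound $W\ge W_T$ is known, regret and violation can both be made $O(W+1)$. If no violation is allowed, the minimax regret is
\[
\Theta\Big(1+W\log\log T+\frac{\log T}{\log(2+(\log T)/W)}\Big)
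\qquad\text{for } 0<W\le T^{1/2-\varepsilon}.
\]
None of our bounds depends on $m$. The algorithms use dynamic programming, and we do not claim that they are efficient for large $m$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a two-stage stochastic program, a decision $\bc$ is fixed before a random parameter $\theta$ is revealed, and a recourse decision $\bx$ is taken afterwards. \citet{jiang2023} and \citet{hu2024} study an online version. The two stages are repeated for $T$ periods, the parameter $\theta_t$ follows an unknown distribution $P_t$, and the periods are linked by $m$ budgets. For example, a retailer stocks a warehouse each week, sees demand, and then ships to stores whose capacity is limited over the season. The retailer has a forecast $\hat P_t$ for each week. The regret measures how much is lost relative to the best online policy that knows the true distributions.

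The main theorem of \citet[Theorem~2]{hu2024} concerns their Informative Adversarial Learning (IAL) algorithm. It states that the regret and the total budget overrun are both
\[
\tilde O(\sqrt{T\log m})+O(W_T),
\]
where $W_T$ is the sum of the Wasserstein distances between $\hat P_t$ and $P_t$. Their lower bound is $\Omega(W_T)$. The two bounds agree only for $W_T\gtrsim\sqrt T$, and below that level a better forecast brings no better guarantee. Moreover, IAL is allowed to overrun the budgets, while its benchmark is not.

If $W_T=0$, dynamic programming has no regret and no violation. The difficulty is that dynamic programming with hard budgets is unstable. The last unit of a resource may support a reward of order $T$, so a very small prediction error can be very costly. This paper determines how much it costs to remove that instability.

\subsection{Main Results}

In this overview the budgets are proportional to $T$; the theorems give the dependence on the budgets explicitly. Table~\ref{tab:results} compares the guarantees.

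\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
 & uses $W\ge W_T$ & regret & expected total violation\\ \hline
\citet{hu2024} & no & $\tilde O(\sqrt{T\log m})+O(W_T)$ & $\tilde O(\sqrt{T\log m})+O(W_T)$\\ \hline
Theorem~\ref{thm:PDP} & no & $O(\lambda W_T)$ & $O(W_T+\sqrt{T\log\lambda}/\lambda^{3/2})$\\ \hline
Corollary~\ref{cor:soft} & yes & $O(W+1)$ & $O(W+1)$\\ \hline
Theorem~\ref{thm:minimax} & yes & $O\big(1+W\log\log T+\frac{\log T}{\log(2+(\log T)/W)}\big)$ & $0$\\ \hline
\end{tabular}
\caption{Guarantees against the optimal online policy. The parameter $\lambda\in[2,\sqrt T]$ is chosen by the user.}
\label{tab:results}
\end{table}

Our first algorithm, \emph{Penalized Dynamic Programming} (PDP), uses only the predictions. With $\lambda=2$, it removes the additive term from the regret bound of \citet{hu2024} and removes all logarithmic factors from their violation bound. A larger $\lambda$ makes the violation much smaller than $\sqrt T$ when the predictions are good. We prove that this trade-off is optimal up to a power of $\log\lambda$ (Theorem~\ref{thm:lowerUnknown}). In particular, a policy that knows nothing about $W_T$ cannot have both regret and violation $O(W_T)+o(\sqrt T)$.

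Our second algorithm, \emph{Reserve Release} (RR), also uses an upper bound $W$ on $W_T$. It achieves regret and expected violation $O(W+1)$, with no dependence on the horizon. It also leads to our main result, a policy that never violates a constraint and has the regret in the last row of Table~\ref{tab:results}. Every term of that bound, including the factor $\log\log T$, is necessary for $W\le T^{1/2-\varepsilon}$, even with one constraint (Theorem~\ref{thm:lowerKnown}). For instance, the minimax regret is $\Theta(\log T/\log\log T)$ when $W=1$, and $\Theta(W\log\log T)$ when $\log T\le W\le T^{1/2-\varepsilon}$.

\subsection{Related Work}

\noindent\textbf{Allocation with distributional predictions.}
The closest papers are \citet{hu2024} and its predecessor \citet{jiang2023}. To our knowledge, theirs is the best previous guarantee for the two-stage model. The measure $W_T$ is due to \citet{jlz2020}, who prove that $\Theta(\max\{\sqrt T,W_T\})$ is the optimal regret for one-stage allocation against the \emph{hindsight} optimum. Their policy is feasible without knowing $W_T$ because they assume a bounded ratio of reward to consumption. Neither \citet{hu2024} nor we make that assumption. \citet{stradi2025} replace the predictions by a spending plan and obtain $\tilde O(\sqrt T)$ regret against policies that follow a balanced plan.

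\medskip\noindent\textbf{Allocation from samples.}
For one-stage problems, one sample from each true distribution is enough for near-optimal performance \citep{balseiro2023,ghuge2025,faw2026}. Under additional distributional structure, polylogarithmic or constant regret is known \citep{xu2026,li2026}; see also \citet{feng2026}. These papers compete with a hindsight or fluid benchmark, and so does the proof of \citet{hu2024}. Such benchmarks are stronger than ours, so our results do not imply theirs. For general distributions, however, even a fully informed feasible policy can lose $\Omega(\sqrt T)$ against them, which hides the effect of smaller prediction errors.

\medskip\noindent\textbf{Connections with other problems.}
It is classical that a Lipschitz value function makes dynamic programming robust to Wasserstein perturbations \citep{muller1997,zhou2024}. \citet{dutting2019} study inaccurate priors in posted pricing. The regret half of Theorem~\ref{thm:PDP} is an application of the classical argument; what is new there is the violation bound and its optimality. RR is needed because, under hard constraints, the value function has no useful Lipschitz constant. It borrows the idea of raising a price multiplicatively with use \citep{aap1993,ghuge2025}. Our lower bounds build on the capacity protection problem of \citet{littlewood1972}. As in \citet{jlz2020} and \citet{hu2024}, they hide the prediction error in the second half of the horizon.

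\section{Problem Formulation}\label{sec:formulation}

We use the model of \citet{hu2024}. Each period $t\in[T]$ has three steps.
\begin{enumerate}
\item The policy chooses $\bc_t\in\mathcal C$.
\item It observes a type $\theta_t\sim P_t$, drawn independently of the past.
\item It chooses $\bx_t\in\mathcal K(\theta_t,\bc_t)$, pays $p(\bc_t)+f_{\theta_t}(\bx_t)$, and consumes $\bg_t=\bg_{\theta_t}(\bc_t,\bx_t)\in\mathbb R^m$.
\end{enumerate}
The long-term constraints are $\sum_t\bg_t\le\bB:=T\bm\beta$, where $\bm\beta\in(0,1)^m$. Write $\beta=\min_i\beta_i$, and let $B=\beta T$ be the smallest budget. We work with the rewards $r_\theta(\bc,\bx)=-p(\bc)-f_\theta(\bx)$ and $r_t=r_{\theta_t}(\bc_t,\bx_t)$, and put
\[
\Rew=\sum_{t=1}^T r_t,\qquad
\Viol=\max_{i\in[m]}\Big(\sum_{t=1}^T g_{i,t}-T\beta_i\Big)^+ .
\]
Policies may be randomized. A policy is \emph{feasible} under $\bP=(P_t)_{t=1}^T$ if $\Viol=0$ almost surely. Let $\OPT(\bP)$ be the largest expected reward of a feasible online policy that knows $\bP$. As in \citet{hu2024}, the regret of a policy $\pi$ is
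\[
\Reg(\pi,\bP)=\OPT(\bP)-\E_{\bP}[\Rew].
\]

\begin{assumption}\label{assump:main}
For every type $\theta$, the following hold.
\begin{itemize}
\item[a.] (convexity) The set $\{(\bc,\bx):\bc\in\mathcal C,\ \bx\in\mathcal K(\theta,\bc)\}$ is compact and convex, and $\mathcal K(\theta,\bc)\neq\emptyset$ for all $\bc\in\mathcal C$. On this set, $-r_\theta$ and the coordinates of $\bg_\theta$ are continuous and convex.
\item[b.] (boundedness) $r_\theta\in[-1,1]$ and $\bg_\theta\in[0,1]^m$.
\item[c.] (null action) The pair $(\zero,\zero)$ is available, with zero reward and zero consumption.
\end{itemize}
\end{assumption}

This is the assumption of \citet{hu2024}, with the objective rescaled, regularity made explicit, and the polyhedral form of $\mathcal K$ dropped. It is in force throughout. Types lie in a Polish space, the data are measurable in the type, and maximizers are selected measurably.

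The policy is given predictions $\hP=(\hat P_t)_{t=1}^T$ at the start. To measure their error, let
\[
\mathcal O_\theta(\bc)=\{(r_\theta(\bc,\bx),\bg_\theta(\bc,\bx)):\bx\in\mathcal K(\theta,\bc)\}
\]
be the set of available outcomes. Let $d(\theta,\theta')$ be the supremum over $\bc\in\mathcal C$ of the Hausdorff distance between $\mathcal O_\theta(\bc)$ and $\mathcal O_{\theta'}(\bc)$ in the norm $\|\cdot\|_\infty$. Define
\[
w_t=\inf\E[d(\theta,\hat\theta)],\qquad W_T=\sum_{t=1}^Tw_t,
\]
where the infimum is over couplings of $\theta\sim P_t$ and $\hat\theta\sim\hat P_t$.

When $\mathcal K$ does not depend on the type, $d$ is at most the distance $\|(f_\theta,\bg_\theta)-(f_{\theta'},\bg_{\theta'})\|_\infty$ used by \citet{hu2024}, so our upper bounds hold for their $W_T$. The two distances coincide in our lower bounds. When $\mathcal K$ depends on the type, the distance has to reflect this for any bound in terms of $W_T$ to be valid.\footnote{Take $\mathcal C=[0,1]$, $p(c)=c/2$, $f(x)=-x$, $\bg=\zero$ and $\mathcal K(\theta,c)=[0,c/\theta]$ for $\theta\in\{1,4\}$. The two types have the same $(f,\bg)$, but one calls for $c=1$ and the other for $c=0$. An unknown deterministic sequence of them forces linear regret.}

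From here on, $O$, $\Omega$ and $\Theta$ hide only absolute constants. Logarithms are natural, $\one$ is the all-ones vector, and $\E_t$ is the expectation under $\bP$ given the history before period $t$.

\section{Non-stationary Setting with Predictions of Unknown Accuracy}\label{sec:unknown}

In this section the policy knows $\hP$ and nothing about $W_T$. We begin with a limit on what it can achieve: a policy that is insensitive to prediction errors must give up something when the predictions are exact.

\begin{theorem}\label{thm:lowerUnknown}
Let $T$ be even, $\beta\le1/2$, $B$ larger than an absolute constant, and $2\le\lambda\le\sqrt B$. There are an instance with $m=1$ and predictions $\hP$ with the following property. If a policy $\pi$ satisfies
\[
\Reg(\pi,\bP)\le\frac{A+3\lambda W_T}{\beta}\ \text{ for all }\bP,
\qquad\text{and}\qquad \E_{\hP}[\Viol]\le A,
\]
then $A=\Omega\big(\sqrt B/(\lambda^{3/2}\log^4\lambda)\big)$.
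\end{theorem}

To match this bound, we solve the predicted problem with a charge of $L\in(0,\infty]$ per unit of violation. For a vector $\bb\in\mathbb R^m$ of remaining budgets, define
\begin{equation}\label{eq:DP}
\begin{aligned}
V_{T+1}(\bb)&=-L\max_{i\in[m]}(-b_i)^+,\\
Q_t(\bb,\bc,\theta)&=\max_{(r,\bg)\in\mathcal O_\theta(\bc)}\{r+V_{t+1}(\bb-\bg)\},\\
V_t(\bb)&=\max_{\bc\in\mathcal C}\ \E_{\theta\sim\hat P_t}[Q_t(\bb,\bc,\theta)],
\end{aligned}
\end{equation}
with $\infty\cdot0=0$. These functions are upper semicontinuous in $(\bb,\bc)$ by backward induction, so the maxima are attained. By the dynamic programming principle, $V_1(\bB)$ is the largest value of $\E_{\hP}[\Rew-L\cdot\Viol]$ over online policies. Hence $V_1(\bB)\ge\OPT(\hP)$, with equality when $L=\infty$.

\begin{lemma}\label{lem:value}
For every $L\in(0,\infty]$, the following hold.
\begin{itemize}
\item[(a)] $V_t$ is nondecreasing and concave. If $L<\infty$, it is $L$-Lipschitz in $\|\cdot\|_\infty$.
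\item[(b)] $V_{t+1}\le V_t\le V_{t+1}+1$.
\item[(c)] $V_1(\bB+v\one)-V_1(\bB)\le v/\beta$ for all $v\ge0$.
\end{itemize}
\end{lemma}

Part (c) says that one more unit of \emph{every} resource is worth at most $1/\beta$ at the start. Our analysis perturbs the budgets only in the direction $\one$, which is why $m$ never appears. Algorithm~\ref{alg:PDP} acts greedily with respect to \eqref{eq:DP}, with a penalty that is $\lambda$ times this initial worth.

\begin{algorithm}[h]
\caption{Penalized Dynamic Programming (PDP) algorithm}
\label{alg:PDP}
\begin{algorithmic}
\STATE {\bfseries Input:} the predictions $\hP$ and a parameter $\lambda\ge2$.
\STATE {\bfseries Initialize:} compute \eqref{eq:DP} with $L=\lambda/\beta$, and set $\bb_1=\bB$.
\FOR{$t=1,\dots,T$}
\STATE {\bf 1.} Choose $\bc_t\in\mathcal C$ to maximize $\E_{\theta\sim\hat P_t}[Q_t(\bb_t,\bc_t,\theta)]$.
\STATE {\bf 2.} Observe $\theta_t$ and choose $\bx_t\in\mathcal K(\theta_t,\bc_t)$ to maximize $r_t+V_{t+1}(\bb_t-\bg_t)$.
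\STATE {\bf 3.} Set $\bb_{t+1}=\bb_t-\bg_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:PDP}
Let $\pi$ be Algorithm~\ref{alg:PDP}. For every $\bP$,
\begin{align}
\Reg(\pi,\bP)&\le 3\lambda W_T/\beta,\label{eq:PDPregret}\\
\E[\Viol]&\le 8W_T+30\,\frac{\sqrt{B\log\lambda}}{\lambda^{3/2}}+40\,\frac{\log\lambda}{\lambda}.\label{eq:PDPmean}
\end{align}
Moreover, for every $u>0$,
\begin{equation}\label{eq:PDPtail}
\Prb\big(\Viol\ge 9W_T+12\sqrt{Bu/\lambda}+16u\big)\le e^{-u}.
\end{equation}
\end{theorem}

For $\lambda=2$, the regret is at most $6W_T/\beta$ and the expected violation is at most $8W_T+9\sqrt B+14$. This strengthens both conclusions of \citet[Theorem~2]{hu2024}. For $2\le\lambda\le\sqrt B$, Theorem~\ref{thm:lowerUnknown} shows that the terms of \eqref{eq:PDPmean} that do not involve $W_T$ are optimal up to a power of $\log\lambda$.

\section{Extension to the Setting with a Known Error Bound}\label{sec:known}

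Suppose now that the policy is also given a number $W>0$ such that $W_T\le W$. We ask for the regret of exactly feasible policies. Define
\[
\mathcal R^*(T,\beta,W)=\sup\ \inf_\pi\ \sup_{\bP:\,W_T\le W}\Reg(\pi,\bP).
\]
The outer supremum is over instances, with any $m$, and over predictions. The infimum is over policies that are feasible under every $\bP$ with $W_T\le W$. The answer is expressed through
\[
\rho_W(u)=1+W\log u+\frac{u}{\log(2+u/W)},\qquad u\ge2 .
\]

\begin{theorem}\label{thm:lowerKnown}
Let $T$ be even, $\beta\le1/2$, and $B$ larger than an absolute constant. Then $\mathcal R^*(T,\beta,W)=\Omega(\min\{1+W,B\}/\beta)$ for all $W>0$. Moreover,
\[
\mathcal R^*(T,\beta,W)=\Omega\big(\rho_W(\log B)/\beta\big)
\qquad\text{for }0<W\le\sqrt B\,e^{-\sqrt{\log B}}.
\]
Both bounds hold already for $m=1$.
\end{theorem}

Some knowledge of $W$ is indispensable for exact feasibility. Step~1 of the proof gives an instance on which, for any $W\le B/32$, a feasible policy whose regret is below $W/(8\beta)$ under exact predictions has regret at least $T/16$ for some $\bP$ with $W_T=W$.

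We now describe the algorithm. In this section, $V_t$ and $Q_t$ are given by \eqref{eq:DP} with $L=\infty$. The algorithm follows this dynamic program on a virtual budget $\by_t\ge\zero$. In each period it may release an amount $a_t\in[0,1]$ of every resource from a reserve, so its violation is at most $\sum_ta_t$.

The main design question is how to price a release. A fixed price leads back to the trade-off of Section~\ref{sec:unknown}. We instead charge a multiple $\gamma_t$ of the current worth of $k$ more units of budget,
\begin{equation}\label{eq:G}
G_t(\by)=V_t(\by+k\one)-V_t(\by)+k/\beta,\qquad k=32W+2 .
\end{equation}
The reserve is then used where the value function bends sharply, and not merely where it is steep. The multiple $\gamma_t$ grows with a counter $h_t$ of past releases.

\begin{algorithm}[h]
\caption{Reserve Release (RR) algorithm}
\label{alg:RR}
\begin{algorithmic}
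\STATE {\bfseries Input:} the predictions $\hP$ and an error bound $W>0$.
\STATE {\bfseries Initialize:} compute \eqref{eq:DP} with $L=\infty$, and set $\by_1=\bB$ and $h_1=1$.
\FOR{$t=1,\dots,T$}
\STATE {\bf 1.} Let $\gamma_t>0$ solve $\gamma_t(1+\gamma_t)=h_t/(8W)$.
\STATE {\bf 2.} Choose $\bc_t\in\mathcal C$ to maximize $\E_{\theta\sim\hat P_t}[Q_t(\by_t,\bc_t,\theta)]$.
\STATE {\bf 3.} Observe $\theta_t$. Choose $\bx_t\in\mathcal K(\theta_t,\bc_t)$, $a_t\in[0,1]$, and $\by_{t+1}$ with $\zero\le\by_{t+1}\le\by_t+a_t\one-\bg_t$, to maximize
\[
J_t=r_t+V_{t+1}(\by_{t+1})-\gamma_t\,a_t\,G_{t+1}(\by_{t+1}).
\]
\STATE {\bf 4.} Set $h_{t+1}=h_t+\log(1+\gamma_ta_t/2)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Step 3, the choice $a_t=1$, $\by_{t+1}=\by_t$ is always available. The maximum is attained because $V_{t+1}$ is upper semicontinuous and, being concave, is continuous at the interior points $\by+k\one$. The analysis rests on the following one-period estimates.

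\begin{lemma}\label{lem:step}
Under Algorithm~\ref{alg:RR}, for every $t\in[T]$,
\begin{align}
\E_t[r_t+V_{t+1}(\by_{t+1})]&\ge V_t(\by_t)-\frac{w_t}{4W}\,h_t\,G_t(\by_t),\label{eq:stepReward}\\
\E_t\big[e^{h_{t+1}-h_t}G_{t+1}(\by_{t+1})\big]&\le\Big(1+\frac{w_t}{2W}\,h_t\Big)G_t(\by_t).\label{eq:stepG}
\end{align}
\end{lemma}

By \eqref{eq:stepReward}, a prediction error is costly only when $h_tG_t$ is large. By \eqref{eq:stepG}, this is rare: $G_te^{\alpha_th_t}$ is a supermartingale for an exponent $\alpha_t$ that decreases from $1$ to at least $1/2$ as errors accumulate. The exponent appears only in the analysis, so the algorithm need not know when the errors occur.

\begin{theorem}\label{thm:RR}
There is an absolute constant $C$ such that, whenever $W_T\le W$, Algorithm~\ref{alg:RR} satisfies
\[
\E_{\bP}[\Rew]\ge\OPT(\hP)-\frac{32W+2}{\beta},
\qquad
\Prb\big(\Viol>C\rho_W(u)\big)\le6e^{-u/2}\quad\text{for all }u\ge2 .
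\]
\end{theorem}

Running RR on the most favorable distributions within distance $W$ of $\hP$ gives a guarantee that does not involve the horizon.

\begin{corollary}\label{cor:soft}
There is a policy with regret $O((W+1)/\beta)$ and expected violation $O(W+1)$ whenever $W_T\le W$. For $W\le T/2$, no policy can guarantee regret below $W/2$, whatever violation is allowed.
\end{corollary}

To eliminate the violation, we shrink the decisions toward the null action and stop in the unlikely event that the reserve runs out. The conversion is standard.

\begin{lemma}\label{lem:shrink}
For every policy $\pi$ and every $v\ge0$, there is a policy $\pi^v$ with $\Viol=0$ on every sample path whose expected reward, under every $\bP$, is at least
\[
\E[\Rew]-(v+1)/\beta-T\cdot\Prb(\Viol>v).
\]
In this expression, $\Rew$ and $\Viol$ refer to $\pi$.
\end{lemma}

\begin{theorem}\label{thm:minimax}
Let $B\ge8$ and $W>0$. There is a policy $\pi$ that satisfies the long-term constraints on every sample path and, whenever $W_T\le W$, has
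\[
\Reg(\pi,\bP)=O\Big(\frac1\beta\min\big\{\rho_W(\log B),\ W+\sqrt{B\log B}\big\}\Big).
\]
Consequently, under the conditions of Theorem~\ref{thm:lowerKnown},
\[
\mathcal R^*(T,\beta,W)=
\begin{cases}
\Theta\Big(\dfrac1\beta\Big(1+W\log\log B+\dfrac{\log B}{\log(2+(\log B)/W)}\Big)\Big), & 0<W\le\sqrt B\,e^{-\sqrt{\log B}},\\[3mm]
\Theta(W/\beta), & \sqrt{B\log B}\le W\le B .
\end{cases}
\]
\end{theorem}

In these two ranges, the dependence on $T$, $\beta$ and $W$ is determined up to absolute constants, uniformly in $m$. Between them, our upper and lower bounds differ by a factor of $O(\log\log B)$.

\section{Summary}\label{sec:summary}

Against the optimal online policy, the $\sqrt T$ term in earlier guarantees is the cost of not knowing how accurate the predictions are. Without that knowledge, it can be traded against sensitivity to errors at the rate $\lambda^{-3/2}$. With a known error bound it disappears, and exact feasibility costs a factor $\log\log T$ and an additive term of at most logarithmic order. Two questions remain open. One is the exact rate when $W$ is close to $\sqrt B$. The other is whether these guarantees can be reached without solving an $m$-dimensional dynamic program, which is far more expensive than running IAL.

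\appendix

\section{Instances for the Lower Bounds}\label{app:instances}

Theorems~\ref{thm:lowerUnknown} and~\ref{thm:lowerKnown} use the same family of instances. Let $m=1$, $\mathcal C=[0,1]$, $\mathcal K=\{0\}$, $p(c)=-c$, $f_\theta=0$, and $g_\theta(c,x)=\theta c$ for $\theta\in[0,1]$. The reward in period $t$ is $c_t$, and $d(\theta,\theta')=|\theta-\theta'|$.

In the first $T/2$ periods, $\theta_t=2\beta$. The second half contains consecutive blocks $I_1,\dots,I_n$, and the types in $I_j$ are Bernoulli with mean $q_j>0$. Any remaining periods have type $0$. Define
\[
R=B-2\beta\sum_{t\le T/2}c_t,\qquad
N_j=\sum_{t\in I_j}\theta_t,\qquad
Y_j=\sum_{t\in I_j}\theta_t(1-c_t),
\]
and let $N=\sum_jN_j$ and $Y=\sum_jY_j$. Thus $R\in[0,B]$ is the budget kept for the second half, $N$ is the demand for it, and $Y$ is the demand that is not served. For a fixed policy, $R$ is independent of the second-half types, and its law does not depend on their distributions.

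Put $\Loss(\bP)=2\beta(T-\E_{\bP}[\Rew])$ and $\Loss^*(\bP)=2\beta(T-\OPT(\bP))$, so that $2\beta\cdot\Reg=\Loss-\Loss^*$. Since $c_t$ is independent of $\theta_t$, we have $\E[Y_j]=q_j\sum_{t\in I_j}\E[1-c_t]$. Therefore
\begin{equation}\label{eq:loss}
\Loss\ge\E[R]+\sum_j\frac{2\beta}{q_j}\E[Y_j],\qquad \Viol=(N-Y-R)^+ .
\end{equation}
The inequality is an equality if $c_t=1$ in the second-half periods outside the blocks.

Let $\ell_j\ge0$ be integer quotas with $\sum_j\ell_j\le B$. Consider the policy that keeps $R=\sum_j\ell_j$, plays $c_t=1$ in block $j$ until it has consumed $\ell_j$ units there, and plays $0$ for the rest of that block. This policy is feasible, so
\begin{equation}\label{eq:quota}
\Loss^*\le\sum_j\Big(\ell_j+\frac{2\beta}{q_j}\E[(N_j-\ell_j)^+]\Big).
\end{equation}
Finally, if $X$ is binomial with $\E X\le\nu$, and $0<z\le2\nu$, then
\begin{equation}\label{eq:binomial}
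\E[(X-\E X-z)^+]\le\frac{2\nu}{z}\,e^{-z^2/(4\nu)} .
\end{equation}
This follows from $y^+\le e^{sy}/s$ and $\E e^{s(X-\E X)}\le e^{\nu s^2}$, applied with $s=z/(2\nu)\le1$.

\section{Missing Proofs for Section~\ref{sec:unknown}}

\begin{proof}[Proof of Theorem~\ref{thm:lowerUnknown}]
Let $\Lambda=K\lambda\log^2\lambda$, where $K\ge5$ is an absolute constant fixed at the end. The implied constants below do not depend on $K$. Under $\hP$, the second half is a single block with $q=2\beta/\Lambda\le1/4$. Put
\[
\mu=\E_{\hP}[N]=B/\Lambda,\qquad\sigma=\sqrt\mu,\qquad\omega=\sqrt{\log\Lambda}\ge1 .
\]
Since $\lambda\le\sqrt B$, the ratio $\sigma/\omega$ exceeds any given constant once $B$ is large enough in terms of $K$.

\emph{The alternative distribution.} Let $\bP'$ replace $q$ by $q'\in[q,2q]$, and let $\mu'=q'T/2$. The relative entropy per period and the change in log-odds are
\[
\mathrm{kl}(q',q)=\int_q^{q'}\frac{q'-z}{z(1-z)}\,dz=\Theta\Big(\frac{(q'-q)^2}{q}\Big),\qquad
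s=\int_q^{q'}\frac{dz}{z(1-z)}=\Theta\Big(\frac{q'-q}{q}\Big).
\]
As $\sigma/\omega$ is large, we can choose $q'$ so that $(T/2)\,\mathrm{kl}(q',q)=\log(2\Lambda)$. Then
\begin{equation}\label{eq:LR}
W_T=\mu'-\mu=\Theta(\omega\sigma),\qquad
\frac1s=\Theta\Big(\frac\sigma\omega\Big),\qquad
\frac{d\bP'}{d\hP}=2\Lambda\,e^{s(N-\mu')} .
\end{equation}
The last identity gives $\Prb_{\hP}(N\ge\mu')\le1/(2\Lambda)$. Using \eqref{eq:quota} with the quota $\lceil\E N+3\omega\sigma\rceil$, and \eqref{eq:binomial} with $\nu=2\mu$, we also have
\begin{equation}\label{eq:bench1}
\max\{\Loss^*(\hP),\Loss^*(\bP')\}\le\mu+O(\omega\sigma).
\end{equation}
Suppose, for a contradiction, that $\Lambda A\le\varepsilon\sigma/\omega^2$, where $\varepsilon\le1$ is a small absolute constant.

\emph{The budget kept for the second half.} Let $F(z)=z+\Lambda\,\E_{\hP}[(N-z)^+]$. By \eqref{eq:loss}, $(N-R)^+\le Y+\Viol$. The hypotheses on $\pi$ therefore give
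\[
\E[F(R)]\le\Loss(\hP)+\Lambda A\le\Loss^*(\hP)+2\Lambda A .
\]
The function $F$ is linear between consecutive integers, so \eqref{eq:quota} gives $F\ge\Loss^*(\hP)$ on $[0,\mu']$. Its slope to the right of $\mu'$ is at least $1/2$. Also, $F(z)\ge z+\Lambda(\mu-z)^+\ge2\mu-z$. With \eqref{eq:bench1}, these facts imply
\begin{equation}\label{eq:reserve}
\E[(R-\mu')^+]\le4\Lambda A,\qquad \E[R]\ge\mu-O(\omega\sigma).
\end{equation}

\emph{The regret under $\bP'$.} Let $\mathcal E=\{1\le s(N-\mu')\le2\}$. Under $\bP'$, $N$ has mean $\mu'$ and variance $\Theta(\sigma^2)$. By the Berry--Esseen theorem, the distribution function of the standardized $N$ is uniformly within $O(1/\sigma)$ of the standard normal one. Hence $\Prb_{\bP'}(\mathcal E)=\Omega(1/\omega)$.

On $\mathcal E$, we have $Y\ge1/s-(R-\mu')^+-\Viol$, and the likelihood ratio in \eqref{eq:LR} is at most $2e^2\Lambda$. For small enough $\varepsilon$, it follows that
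\[
\E_{\bP'}[Y]\ge\frac{\Prb_{\bP'}(\mathcal E)}{s}-4\Lambda A-2e^2\Lambda A=\Omega(\sigma/\omega^2).
\]
Since $2\beta/q'\ge\Lambda/2$, combining \eqref{eq:loss}, \eqref{eq:bench1} and \eqref{eq:reserve} gives
\[
2\beta\cdot\Reg(\pi,\bP')\ge\Omega(\Lambda\sigma/\omega^2)-O(\omega\sigma).
\]
By hypothesis, the left side is at most $2A+6\lambda W_T=O(\lambda\omega\sigma)$. Thus $\Lambda=O(\lambda\log^{3/2}\Lambda)$. For a large enough absolute constant $K$, this fails for every $\lambda\ge2$. We conclude that
\[
A>\frac{\varepsilon\sigma}{\Lambda\omega^2}=\frac{\varepsilon\sqrt B}{\Lambda^{3/2}\log\Lambda},
\]
which is the claimed bound now that $K$ is fixed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
The function $V_{T+1}$ has the properties in (a). Monotonicity and the Lipschitz bound are preserved by the maxima and expectations in \eqref{eq:DP}. If $V_{t+1}$ is concave and nondecreasing, then $r_\theta(\bc,\bx)+V_{t+1}(\bb-\bg_\theta(\bc,\bx))$ is jointly concave in $(\bb,\bc,\bx)$ on a convex set. Maximizing over $\bx$, averaging over $\theta$ and maximizing over $\bc$ preserve concavity. This proves (a).

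In (b), the null action gives the first inequality. The second follows from $r\le1$, $\bg\ge\zero$ and monotonicity.

For (c), let $s=B/(B+v)$, so that $s(\bB+v\one)\le\bB$. By (b), $V_1(\zero)\ge0$ and $V_1\le T$. By (a), $V_1(\bB)\ge sV_1(\bB+v\one)$. The difference in (c) is therefore at most $(1-s)T\le v/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:PDP}]
Note that $L\ge2$, and put $\epsilon_t=\frac32Lw_t$. By Lemma~\ref{lem:value}(a) and the definition of $d$, the function $Q_t(\bb,\bc,\cdot)$ is $(1+L)$-Lipschitz. Its expectations under $P_t$ and $\hat P_t$ thus differ by at most $\epsilon_t$.

For any policy, let $\bb_t=\bB-\sum_{\tau<t}\bg_\tau$, and for $v\ge0$ define
\[
\xi_t^v=r_t+V_{t+1}(\bb_{t+1}+v\one)-V_t(\bb_t+v\one).
\]
By \eqref{eq:DP} and the preceding observation,
\begin{equation}\label{eq:drift}
\E_t[\xi_t^v]\le\epsilon_t\ \text{ for every policy},\qquad
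\E_t[\xi^0_t]\ge-\epsilon_t\ \text{ for PDP}.
\end{equation}
The increments telescope:
\begin{equation}\label{eq:telescope}
\sum_t\xi_t^v=\Rew-L(\Viol-v)^+-V_1(\bB+v\one).
\end{equation}

\emph{Regret.} Take $v=0$. Applying \eqref{eq:drift} and \eqref{eq:telescope} to a feasible policy gives $\OPT(\bP)\le V_1(\bB)+\frac32LW_T$. Applying them to PDP gives
\begin{equation}\label{eq:PDPreward}
\E[\Rew]\ge V_1(\bB)-\tfrac32LW_T .
\end{equation}
Together these prove \eqref{eq:PDPregret}.

\emph{Tail of the violation.} From now on the policy is PDP. By \eqref{eq:telescope} and Lemma~\ref{lem:value}(c),
\begin{equation}\label{eq:S}
S^v:=\sum_t(\xi^v_t-\xi^0_t)\ge L\big(\min\{\Viol,v\}-v/\lambda\big).
\end{equation}
By Lemma~\ref{lem:value}(a) and (b), each increment $\xi$ lies in $[-L-2,1]\subseteq[-2L,1]$. Hence $(\xi+2L)(1-\xi)\ge0$, that is, $\xi^2\le2L-(2L-1)\xi$. Let $0\le s\le1/(2L)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
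\[
e^{\pm s\xi}\le1\pm s\big(1\mp s(2L-1)\big)\xi+2Ls^2 .
\]
Here $0\le s(2L-1)\le1$, so \eqref{eq:drift} gives
\[
\E_t[e^{s\xi_t^v}]\le e^{s\epsilon_t+2Ls^2},\qquad
\E_t[e^{-s\xi_t^0}]\le e^{2s\epsilon_t+2Ls^2}.
\]
Iterating each bound over $t$ and applying the Cauchy--Schwarz inequality, we get
\[
\E[e^{sS^v/2}]\le\exp\big(\tfrac94sLW_T+2Ls^2T\big).
\]
By \eqref{eq:S}, the event $\Viol\ge v$ implies $S^v\ge Lv/2$. Set $v=9W_T+z$ and $\eta=sL\in[0,1/2]$, and recall that $T/L=B/\lambda$. Markov's inequality yields
\[
\Prb(\Viol\ge9W_T+z)\le\exp\big(-\eta z/4+2\eta^2B/\lambda\big).
\]
For $\eta=\min\{1/2,\lambda z/(16B)\}$, the right side is at most $\exp(-\min\{z/16,\lambda z^2/(128B)\})$. Taking $z=z(u):=12\sqrt{Bu/\lambda}+16u$ proves \eqref{eq:PDPtail}.

\emph{Mean of the violation.} Let $u_0=\log\lambda$ and $v=9W_T+z(u_0)$. Taking expectations in \eqref{eq:S} and using \eqref{eq:drift} gives $\E[\min\{\Viol,v\}]\le v/\lambda+3W_T$. By \eqref{eq:PDPtail} and the concavity of $z(\cdot)$,
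\[
\E[(\Viol-v)^+]\le\int_{u_0}^\infty e^{-u}z'(u)\,du\le\frac{z'(u_0)}{\lambda}\le\frac{z(u_0)}{\lambda\log2}.
\]
The sum of the two bounds is at most $8W_T+\frac52z(u_0)/\lambda$, which is \eqref{eq:PDPmean}.
\end{proof}

\section{Missing Proofs for Section~\ref{sec:known}}

\begin{proof}[Proof of Theorem~\ref{thm:lowerKnown}]
We use the instances of Appendix~\ref{app:instances}. By \eqref{eq:loss}, a feasible policy has $Y\ge(N-R)^+$. Steps 1--3 give separate lower bounds on $\mathcal R^*$, and Step 4 combines them.

\emph{Step 1: the term $1+W$.} Since $\mathcal R^*$ is nondecreasing in $W$, we may assume $W\le B/32$. Under $\hP$, all second-half types are $0$, so $\Loss^*(\hP)=0$. Under $\bP$, the second half is one block with $q=2W/T$. Then $W_T=\E[N]=W$ and $2\beta/q=B/W$.

For $\ell\ge0$ we have $(N-\ell)^+\le e^{-\ell}(e^N-1)$, and $\E[e^N]-1\le e^{2W}-1\le2We^{2W}$. So \eqref{eq:quota} with $\ell=\lceil2W+\log B\rceil$ gives $\Loss^*(\bP)\le2W+\log B+3$.

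Fix $z\ge0$. If $\Prb(R>z)\ge1/2$, then $2\beta\cdot\Reg(\pi,\hP)\ge z/2$. Otherwise, since $R$ and $N$ are independent,
\begin{equation}\label{eq:dichotomy}
2\beta\cdot\Reg(\pi,\bP)\ge\frac{B}{2W}\E[(N-z)^+]-(2W+\log B+3).
\end{equation}
Take $z=\max\{1,W\}/2$. Then $\E[(N-z)^+]\ge W/2$. This follows from Jensen's inequality if $W\ge1$, and from $(N-1/2)^+\ge N/2$ if $W<1$. The right side of \eqref{eq:dichotomy} is therefore at least $B/8\ge z/2$. In both cases the regret is $\Omega((1+W)/\beta)$.

\emph{Step 2: the last term of $\rho_W$, for $W\le\log B$.} Keep the instance of Step 1 and let
\[
j=\Big\lfloor\frac{\log B}{2\log(2+(\log B)/W)}\Big\rfloor\le\frac{\log B}{2}.
\]
If $j=0$, Step 1 suffices. Otherwise, take $j$ disjoint groups of at least $T/(4j)$ periods in the second half. Each group contains a type equal to $1$ with probability at least $1-e^{-W/(2j)}\ge(1+2j/W)^{-1}$. Hence
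\[
\Prb(N\ge j)\ge(1+2j/W)^{-j}\ge B^{-1/2}.
\]
With $z=j/2$, the right side of \eqref{eq:dichotomy} is at least $\sqrt B/(4\log B)-3\log B-3\ge j$. In both cases the regret is $\Omega(j/\beta)$.

\emph{Step 3: the term $W\log\log B$, for $\sqrt{\log B}\le W\le\sqrt B\,e^{-\sqrt{\log B}}$.} We use a sequence of blocks with rapidly increasing stakes. A surge of demand in one block may be a prediction error, so the policy must serve it. It may also be noise, so the policy must remain ready for an error in a later block.

Let $n$ be the largest integer with $n2^{16n+13}\le\sqrt{\log B}$, so that $n=\Theta(\log\log B)$. For $j\in[n]$, put
\[
\Lambda_j=\exp(n2^{16j}),\qquad
\kappa_j=2^{13}\log\Lambda_j,\qquad
\mu_j=W^2/\kappa_j,\qquad
|I_j|=\lceil\mu_j\Lambda_j/\beta\rceil ,
\]
and let $\mu=\sum_j\mu_j$. Since $\kappa_j\le\sqrt{\log B}$, we have $\mu_j\ge W$ and $W^2\Lambda_j\le B$. Thus $|I_j|\le2T/\kappa_1$, and the blocks fit in the second half. Let
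\[
q_j=\frac{\mu_j}{|I_j|}\in\Big[\frac{\beta}{2\Lambda_j},\frac{\beta}{\Lambda_j}\Big],\qquad
q_j'=\frac{\mu_j+W}{|I_j|}\le2q_j .
\]
The prediction $\hP$ uses $q_j$ in block $j$, for every $j$. The distribution $\bP^{(j)}$ replaces $q_j$ by $q_j'$ in block $j$ only, so it has $W_T=W$.

We first bound the benchmark. Under $\hP$ or any $\bP^{(j)}$, use the quotas $\ell_i=\lceil\E N_i+W/32\rceil$, whose sum is at most $4\mu\le B$. By \eqref{eq:binomial} with $\nu=2\mu_i$, we have $\E[(N_i-\ell_i)^+]\le128W/(\kappa_i\Lambda_i)$. The weight of this term in \eqref{eq:quota} is at most $4\Lambda_i$. Since $W/32+1+512W/\kappa_i\le W/8$,
\begin{equation}\label{eq:bench2}
\Loss^*(\hP)\le\mu+nW/8,\qquad \Loss^*(\bP^{(j)})\le\mu+W+nW/8 .
\end{equation}

Suppose that $\Prb(R>\mu+nW/2)\ge1/2$. All weights in \eqref{eq:loss} are at least $1$. By the independence of $R$ and $N$ and Jensen's inequality,
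\[
\Loss(\hP)\ge\E[R+Y]\ge\E[\max\{R,N\}]\ge\E[\max\{R,\mu\}]\ge\mu+nW/4 .
\]
By \eqref{eq:bench2}, the regret under $\hP$ is at least $nW/(16\beta)$.

Suppose instead that $\Prb(R\le\mu+nW/2)\ge1/2$. Let $\bar{\bP}$ use $q_j'$ in \emph{every} block. Its prediction error may exceed $W$, but it is absolutely continuous with respect to $\hP$, so the policy is still feasible under it. Under $\bar{\bP}$, $N$ has mean $\mu+nW$ and variance at most $2\mu\le2^{-28}W^2$. By Chebyshev's inequality, $N\ge\mu+3nW/4$ with probability at least $1/2$. By independence, $Y\ge N-R\ge nW/4$ with probability at least $1/4$. Hence, for some $j$, the event $\mathcal E=\{Y_j\ge W/4\}$ satisfies $\Prb_{\bar{\bP}}(\mathcal E)\ge1/(4n)$.

This event is determined by the end of block $j$. Up to that time, the likelihood ratio $Z$ of $\bar{\bP}$ with respect to $\bP^{(j)}$ involves only the blocks $i<j$, and
\[
\E_{\bP^{(j)}}[Z^2]=\prod_{i<j}\Big(1+\frac{(q_i'-q_i)^2}{q_i(1-q_i)}\Big)^{|I_i|}
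\le\exp\Big(2\sum_{i<j}\kappa_i\Big)\le\sqrt{\Lambda_j}.
\]
The Cauchy--Schwarz inequality gives $\Prb_{\bP^{(j)}}(\mathcal E)\ge1/(16n^2\sqrt{\Lambda_j})$. Since $2\beta/q_j'\ge\Lambda_j$, \eqref{eq:loss} yields
\[
\Loss(\bP^{(j)})\ge\E[R+Y]+(\Lambda_j-1)\E[Y_j]
\ge\mu+W+\frac{(\Lambda_j-1)W}{64n^2\sqrt{\Lambda_j}}\ge\mu+W+nW .
\]
By \eqref{eq:bench2}, the regret under $\bP^{(j)}$ is $\Omega(nW/\beta)$.

\emph{Step 4: combining the bounds.} Write $u=\log B$. If $W>u$, the last term of $\rho_W(u)$ is $O(W)$, so it is covered by Step 1. If $W<\sqrt u$, then $W\log(2+u/W)\le\sqrt u\log(2+\sqrt u)=O(u/\log u)$, so the term $W\log u$ is covered by Step 2. Thus each of the three terms of $\rho_W(u)$ is $O(\beta\mathcal R^*)$ throughout the stated range.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Condition on the history before period $t$. Drop the index $t$ from $\by_t,\bc_t,\gamma_t,a_t,J_t,r_t,\bg_t$, and write $\by'=\by_{t+1}$ and $V=V_{t+1}$. Put
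\[
G=G_t(\by),\qquad G^\circ=G_{t+1}(\by),\qquad G'=G_{t+1}(\by'),\qquad
H=\gamma(1+\gamma)G=\frac{h_tG}{8W}.
\]
Since $\frac2k(1+\frac2k)\le\frac4k\le\frac1{8W}$ and $h_t\ge1$, we have $\gamma\ge2/k$. Also $G\ge k\ge2$, and Lemma~\ref{lem:value}(b) gives $G^\circ\le G+1$. Therefore
\begin{equation}\label{eq:basic}
1/k\le\gamma/2,\qquad H\ge2,\qquad G^\circ\le\tfrac32G .
\end{equation}
Couple $\theta_t$ with a type $\hat\theta\sim\hat P_t$, and let $\delta=d(\theta_t,\hat\theta)$ and $\bar\delta=\min\{\delta,1\}$. Any outcome of either type can be matched by an outcome of the other, with rewards within $\delta$ and consumptions within $\bar\delta$. Let
\[
\hat Q=Q_t(\by,\bc,\hat\theta),\qquad \hat Q^+=Q_t(\by+k\one,\bc,\hat\theta).
\]
Then $\E_t[\hat Q]=V_t(\by)$ by the choice of $\bc$, and $\E_t[\hat Q^+]\le V_t(\by+k\one)$. In particular, $\hat Q$ is finite almost surely.

\emph{Step 1: a lower bound on $J$.} Let $(\hat r,\hat{\bg})$ attain $\hat Q$. Put $\hat{\by}=\by-\hat{\bg}\ge\zero$ and $\Delta=V(\by)-V(\hat{\by})\ge0$. Take an outcome of $\theta_t$ that matches $(\hat r,\hat{\bg})$. The algorithm could combine it with either of two choices.
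\begin{itemize}
\item It could release $1$ and move to $\by$. Hence $J\ge\hat Q-\delta+\Delta-\gamma G^\circ$.
\item It could release $\bar\delta$ and move to $\hat{\by}$. Monotonicity gives $G_{t+1}(\hat{\by})\le G^\circ+\Delta$, so $J\ge\hat Q-\delta-\gamma\delta(G^\circ+\Delta)$.
\end{itemize}
Use the first bound if $\Delta\ge\gamma G^\circ$, and the second otherwise. With \eqref{eq:basic}, both cases give
\begin{equation}\label{eq:J}
J\ge\hat Q-\delta-\delta\gamma(1+\gamma)G^\circ\ge\hat Q-2\delta H .
\end{equation}
Now $r+V(\by')\ge J$. Taking expectations, and then the infimum over couplings, proves \eqref{eq:stepReward}.

\emph{Step 2: a pathwise bound on $G'$.} The algorithm could keep its own outcome, release $1$ and move to $\by$. Hence $V(\by')\ge J-r\ge V(\by)-\gamma G^\circ$. Also $\by'\le\by+\one$, so monotonicity and concavity give
\[
V(\by'+k\one)\le V(\by+(k+1)\one)\le V(\by)+\tfrac32(G^\circ-k/\beta).
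\]
It follows that $G'\le(\frac32+\gamma)G^\circ\le\frac94(1+\gamma)G$. Equivalently,
\begin{equation}\label{eq:pathwise}
\gamma G'/2\le\tfrac98H .
\end{equation}

\emph{Step 3: comparison with the larger budget.} Take an outcome $(\tilde r,\tilde{\bg})$ of $\hat\theta$ that matches the algorithm's outcome $(r,\bg)$. Then
\[
\by'+(k-a-\bar\delta)\one\le\by+k\one-\tilde{\bg}.
\]
Since $a+\bar\delta\le2\le k$, the concavity of $z\mapsto V(\by'+z\one)$ on $[0,k]$ gives
\[
V(\by'+k\one)\le V\big(\by'+(k-a-\bar\delta)\one\big)+\frac{a+\bar\delta}{k}\,G' .
\]
Combining these two displays with \eqref{eq:basic} and \eqref{eq:pathwise}, we obtain
\begin{equation}\label{eq:upper}
r+V(\by'+k\one)\le\hat Q^++\delta+\tfrac12\gamma aG'+\tfrac98\delta H .
\end{equation}
The definitions of $J$ and $G'$ give the identity
\[
(1+\gamma a)G'=r+V(\by'+k\one)+k/\beta-J .
\]
Substituting \eqref{eq:J} and \eqref{eq:upper}, and using $\delta\le\delta H/2$, we find
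\[
(1+\gamma a/2)\,G'\le\hat Q^+-\hat Q+k/\beta+4\delta H .
\]
The left side is $e^{h_{t+1}-h_t}G'$. The right side has conditional expectation at most $G+4H\,\E_t[\delta]$. Taking the infimum over couplings proves \eqref{eq:stepG}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:RR}]
Write $G_t$ for $G_t(\by_t)$, and let $\alpha_t=1-\sum_{\tau<t}w_\tau/(2W)\in[1/2,1]$. Since $h_{t+1}\ge h_t$ and $\alpha_{t+1}\le1$, inequality \eqref{eq:stepG} gives
\[
\E_t[G_{t+1}e^{\alpha_{t+1}h_{t+1}}]
\le e^{\alpha_{t+1}h_t}\,\E_t[G_{t+1}e^{h_{t+1}-h_t}]
\le G_t\,e^{(\alpha_{t+1}+w_t/(2W))h_t}=G_te^{\alpha_th_t}.
\]
By Lemma~\ref{lem:value}(c), $G_1\le2k/\beta$. Therefore
\begin{equation}\label{eq:potential}
\E[G_te^{h_t/2}]\le2ek/\beta\qquad\text{for all }t\le T+1 .
\end{equation}

\emph{Reward.} Since $h\le(2/e)e^{h/2}$, we have $\E[h_tG_t]\le4k/\beta$. Sum \eqref{eq:stepReward} over $t$, and use $V_1(\bB)=\OPT(\hP)$ and $V_{T+1}(\by_{T+1})=0$. This gives $\E[\Rew]\ge\OPT(\hP)-k/\beta$.

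\emph{Violation.} Since $G_{T+1}=k/\beta$, \eqref{eq:potential} and Markov's inequality give $\Prb(h_{T+1}>u)\le6e^{-u/2}$. Since $\by_{T+1}\ge\zero$, we have $\Viol\le\sum_ta_t$. It remains to show that $h_{T+1}\le u$ implies $\sum_ta_t=O(\rho_W(u))$.

By the concavity of the logarithm and the inequality $(1+\gamma/2)^4\ge1+\gamma(1+\gamma)$,
\begin{equation}\label{eq:growth}
h_{t+1}-h_t\ge a_t\log(1+\gamma_t/2)\ge\frac{a_t}4\log\Big(1+\frac{h_t}{8W}\Big).
\end{equation}
Let $\zeta=\sqrt{u/W}$, so that $\zeta W=u/\zeta$. We split the periods into three groups.
\begin{itemize}
\item \emph{Periods with $h_t\le W$.} Here $W\ge1$. Using \eqref{eq:growth} and twice the bound $\log(1+y)\ge y/2$ on $[0,1]$, we get $\log(h_{t+1}/h_t)\ge a_t/(128W)$. These periods release at most $128W\log u$.
\item \emph{Periods with $W<h_t\le\zeta W$.} Here $h_{t+1}-h_t\ge\frac14a_t\log\frac98$. The increments of $h$ in all but the last such period sum to at most $u/\zeta$. These periods release at most $1+O(u/\zeta)$.
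\item \emph{Periods with $h_t>\max\{W,\zeta W\}$.} Here $h_{t+1}-h_t\ge\frac14a_t\log(1+\zeta/8)$. These periods release at most $4u/\log(1+\zeta/8)$.
\end{itemize}
The last two groups are empty unless $\zeta>1$. In that case, both $\zeta$ and $\log(1+\zeta/8)$ are $\Omega(\log(2+\zeta^2))$. The total release is therefore $O(\rho_W(u))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:soft}]
Among the sequences of distributions within total distance $W$ of $\hP$, choose $\tilde{\bP}$ whose value $\OPT(\tilde{\bP})$ is within $1$ of the supremum. Then $\OPT(\tilde{\bP})\ge\OPT(\bP)-1$, and $\bP$ is within distance $2W$ of $\tilde{\bP}$. Run RR with input $(\tilde{\bP},2W)$. By Theorem~\ref{thm:RR}, the regret is at most $1+(64W+2)/\beta$. Since $\rho_{2W}(u)\le(2W+2)u$, integrating the tail bound gives $\E[\Viol]=O(W+1)$.

For the lower bound, let $\mathcal C=[0,1]$, $\mathcal K(\theta,c)=[0,c]$, $p(c)=c/2$, $f_\theta(x)=-\theta x$ and $\bg=\zero$. Each $\hat P_t$ is the point mass at $1/2$. Each $P_t$ is the point mass at $1/2\pm W/T$, with independent uniform signs, so $W_T=W$. Averaged over the signs, any policy earns at most $0$, while the benchmark earns $W/2$.
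\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
Let $s=B/(B+v+1)$. The policy $\pi^v$ simulates $\pi$ on the observed types. In period $t$, it plays $(s\bc_t,s\bx_t)$ if the simulated consumption before period $t$ is at most $\bB+v\one$. Otherwise it plays the null action. By Assumption~\ref{assump:main}, the scaled decision is available, earns at least $sr_t$, and consumes at most $s\bg_t$.

Let $\tau$ be the last period in which a scaled decision is played. The total consumption is at most $s(\bB+(v+1)\one)\le\bB$. The total reward is at least
\[
s\sum_{t\le\tau}r_t\ge\sum_{t\le\tau}r_t-(1-s)T\ge\Rew-(T-\tau)-(v+1)/\beta .
\]
Since $\tau<T$ only if the simulated policy has $\Viol>v$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We apply Lemma~\ref{lem:shrink} to each of the two algorithms.

For RR, take $v=C\rho_W(2\log B)\le2C\rho_W(\log B)$. By Theorem~\ref{thm:RR}, $T\cdot\Prb(\Viol>v)\le6/\beta$. The resulting policy earns at least $\OPT(\hP)-O(\rho_W(\log B)/\beta)$.

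For PDP with $\lambda=2$, take $v=9W+12\sqrt{B\log B}+16\log B$. By \eqref{eq:PDPtail}, $T\cdot\Prb(\Viol>v)\le1/\beta$. By \eqref{eq:PDPreward} and $V_1(\bB)\ge\OPT(\hP)$, the resulting policy earns at least $\OPT(\hP)-O((W+\sqrt{B\log B})/\beta)$.

Let $\pi$ be the policy with the better guarantee. It is feasible on every sample path, and
\begin{equation}\label{eq:final}
\E_{\bP}[\Rew]\ge\OPT(\hP)-D,\qquad
D=O\Big(\frac1\beta\min\big\{\rho_W(\log B),\,W+\sqrt{B\log B}\big\}\Big),
\end{equation}
where $D$ depends only on $T$, $\beta$ and $W$. Feasibility implies $\OPT(\bP)\ge\OPT(\hP)-D$. This inequality holds for every pair of sequences within distance $W$, and the distance is symmetric. Exchanging the roles of $\bP$ and $\hP$ gives $\OPT(\hP)\ge\OPT(\bP)-D$. Together with \eqref{eq:final}, this shows $\Reg(\pi,\bP)\le2D$. The formula for $\mathcal R^*$ now follows from Theorem~\ref{thm:lowerKnown}.
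\end{proof}

\end{document}
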